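\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Biased Compression Without Error Feedback:\\
Exact Convergence and Its Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient descent with a biased compressor such as Top-$k$ can diverge or stall away from the solution, and the standard repair is error feedback. We ask whether a repair on the client side is necessary. If clients only ever send their compressed gradients, can any server find the solution? For Top-$k$ the answer is yes, for every $k\ge1$ and for arbitrarily heterogeneous data. On smooth strongly convex problems, the optimal number of rounds for accuracy $\eps$ is $\widetilde\Theta(\eps^{-2/3})$ for randomized servers and $\widetilde\Theta(\eps^{-1})$ for deterministic ones, with factors polynomial in the dimension and the condition number. So Top-$k$ needs feedback for a linear rate, but not for convergence. Stationary points of nonconvex problems with Lipschitz Hessians can also be found in polynomially many rounds. More generally, a compressor that distinguishes the positive multiples of each nonzero vector loses no information about a strongly convex loss. Even the Euclidean norms of the local gradients suffice to minimize the sum in polynomially many rounds. Rounding to a fixed grid, however fine, leaves an error that no server can remove.
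\end{abstract}

\section{Introduction}

Gradient compression is one of the main reasons to study \algname{SGD} with biased estimators. \citet{zoo} organized this subject by comparing the assumptions in use and placing them under one condition, Biased ABC:
\begin{equation}\label{eq:abc}
\langle\nabla f(x),\E g(x)\rangle\ge b\|\nabla f(x)\|^2-c,\qquad
\E\|g(x)\|^2\le 2A(f(x)-f^*)+B\|\nabla f(x)\|^2+C .
\end{equation}
One of their motivating settings is the distributed problem
\[
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
in which client $i$ sends $\cC(\nabla f_i(x))$ for a compressor $\cC$ and the server averages the messages. With one client, the popular compressors satisfy \eqref{eq:abc}. With several clients, averaging can fail badly. \citet[Example~1]{bez} give three strongly convex quadratics on which it diverges exponentially with Top-$1$.

This failure has two possible causes. Either the messages lack the information needed to solve the problem, or averaging is the wrong way to use them. The first seems likely. At the solution the local gradients do not vanish, and Top-$k$ can discard the same coordinate for every client at every nearby point. We show that for Top-$k$ the cause is the second.

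\begin{definition}[Feedback-free method]\label{def:model}
In each round the server sends a point $x_i\in\R^d$ to each client $i$ and receives $\cC(\nabla f_i(x_i))$. The points and the final output may depend on all earlier replies and, for a randomized method, on the server's random seed. The server has no other access to the losses. In particular, it receives no function values.
\end{definition}

Clients keep no state and subtract nothing before compressing. If the server must broadcast a common point, our upper bounds grow by a factor $n$ and our lower bounds are unchanged.

Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, $f^*=\inf f$, and $f(0)-f^*\le\delta^0$. The server knows $\cC$, $\delta^0$, and the constants in whichever of the following assumptions is in force.

\begin{assumption}\label{as:sc}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex. At the minimizer $x^*$ of $f$, we have $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$. We write $\kappa=L/\mu$.
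\end{assumption}

\begin{assumption}\label{as:nc}
Each $f_i$ is $L$-smooth, has an $M$-Lipschitz Hessian, and is bounded below. Moreover, $\sum_i(f_i(0)-\inf f_i)\le D$.
\end{assumption}

The constants $\zeta$ and $D$ may be arbitrarily large. All our rates come from Algorithm~\ref{alg}. It first reconstructs the local gradients from compressed gradients taken at other points, and only then averages.

\begin{algorithm}[h]
\caption{Decoded Gradient Descent (\algname{DecodedGD})}\label{alg}
\begin{algorithmic}[1]
\Require $x^0=0$; a decoder for $\cC$ (Appendices~\ref{ap:nc} and~\ref{ap:sc})
\For{$t=0,1,2,\dots$}
\State For all $i$ in parallel, query client $i$ as the decoder prescribes to obtain $g_i^t\approx\nabla f_i(x^t)$
\State Set $g^t=\frac1n\sum_i g_i^t$ and $x^{t+1}=x^t-g^t/L$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Sources of bias}

We study deterministic compressors, for which repeating a query gives nothing new. The catalogue of \citet[Appendix~C]{zoo} contains six of them.
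\begin{itemize}
\item \emph{Top-$k$} keeps $k$ coordinates of largest magnitude, with any fixed rule for ties.
\item \emph{Sign compression} sends $\frac{\|g\|_1}{d}\sign(g)$, and \emph{biased dithering} sends $\|g\|\sign(g)$. We take $\sign(0)=1$.
\item \emph{General biased rounding} and \emph{scaled integer rounding} move each coordinate to the nearest point of a fixed grid.
\item The \emph{hard-threshold sparsifier} erases coordinates whose magnitude is below a fixed positive level.
\end{itemize}
Some of these belong to a useful class.

\begin{definition}[Projective compressor]
We call $\cC$ projective with parameter $\omega\ge1$ if
$\langle\cC(g),g\rangle=\|\cC(g)\|^2\ge\|g\|^2/\omega$ for all $g\in\R^d$.
\end{definition}

Examples are Top-$k$ ($\omega=d/k$), sign compression ($\omega=d$), and the best rank-$r$ approximation of a $p\times p$ matrix ($\omega=p/r$).

\begin{table}[h]
\centering\small
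\begin{tabular}{lcc}
\toprule
Compressor & Rounds without feedback & Theorem\\
\midrule
Top-$k$, $k<d$, randomized server & $\widetilde\Theta(\eps^{-2/3})$ & \ref{th:upper}, \ref{th:lower}\\
Top-$k$, $k<d$, deterministic server & $\widetilde\Theta(\eps^{-1})$ & \ref{th:upper}, \ref{th:lower}\\
Sign compression, deterministic server & $\widetilde\Theta(\eps^{-1})$ & \ref{th:upper}, \ref{th:lower}\\
Any projective compressor & $\widetilde O(\eps^{-1})$ & \ref{th:upper}\\
Biased dithering, or the number $\|g\|$ alone & $\mathrm{poly}(1/\eps)$ & \ref{th:upper}\\
Biased rounding, integer rounding, hard threshold & impossible for small $\eps$ & \ref{th:info}\\
\bottomrule
\end{tabular}
\caption{Dependence on the accuracy under Assumption~\ref{as:sc}, with the other parameters fixed. All upper bounds are polynomial in $d$, $\kappa$ and $\omega$, and independent of $n$.}
\label{tab}
\end{table}

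\section{Contributions}

$\bullet$ We show that Top-$k$ has no error floor in the feedback-free model. This holds for strongly convex problems (Theorem~\ref{th:upper}) and for nonconvex ones (Theorem~\ref{th:nc}).

$\bullet$ In the strongly convex case we find the optimal dependence on $\eps$, up to logarithms (Corollary~\ref{cor}). The lower bound applies to Top-$k$ itself and to every server. It rules out the linear rate that error feedback attains.

$\bullet$ We give a general condition under which a compressor loses no information, and one under which it does (Theorem~\ref{th:info}). Together they decide all six deterministic compressors above (Table~\ref{tab}).

$\bullet$ We show that a sum of smooth strongly convex functions can be minimized with polynomially many queries to the gradient \emph{norms} of its terms (Theorem~\ref{th:upper}(iii)).

\section{Existing approaches to biased compression}

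\textbf{Averaging.} \citet{ajal}, \citet{bez} and \citet{zoo} analyze gradient steps under inequalities such as \eqref{eq:abc}. For biased compression of heterogeneous gradients, this yields at best a neighborhood of the solution in general. These inequalities cannot decide our question. In the coverage table of \citet[Appendix~C]{zoo}, Top-$k$, sign compression and general biased rounding have identical rows. We prove that exact convergence is possible for the first two and impossible for the third.

\textbf{Changing the client.} Error feedback \citep{seide,stich,karim} makes the client compress a vector that depends on its past messages. With Top-$k$, \algname{EF21} \citep{ef21} needs $O(\frac dk\kappa\log\frac1\eps)$ rounds under Assumption~\ref{as:sc}. \citet{induced} instead add a random correction that makes the compressor unbiased. Both remedies change what is sent. We know of no earlier method that reaches the exact solution of a general heterogeneous problem from unmodified Top-$k$ gradients.

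\textbf{Negative results.} The counterexamples of \citet{bez} concern one algorithm. The lower bounds of \citet{huang} and \citet{he} concern a worst-case member of a class of compressors, and they allow error feedback. Neither kind of result separates the best method with feedback from the best method without it.

\section{New approach: decoding the compressed gradient field}

\subsection{Brief history}

The vectors being compressed are gradients of one function, so their values at different points are linked. A related fact is known in variational analysis. \citet{bcd} proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by the norm of its gradient. \citet{dd} proved a stable version. These works do not bound a number of queries. Our decoder for gradient norms is a quantitative and algorithmic form of the link between gradient flows and second-order systems used by \citet{bcd}. The proof of Theorem~\ref{th:info}(i) adapts the scaling argument for eikonal equations \citep{ishii}.

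We borrow four other ideas. Recovering a value by integrating along a path of optimizers is the envelope theorem \citep{milgrom}. Following an $\ell_1$-regularization path by small forward and backward steps appears in \citet{zhao}, whose backward step uses function values; ours must do without them. The exponents $1$ and $3/2$ are those of deterministic and randomized quadrature of Lipschitz functions, due to Bakhvalov (see \citealp{novak}). Finally, we use the spherical gradient estimator of \citet{fkm}.

\subsection{Which compressors lose information}

\begin{theorem}\label{th:info}
Let $\cC$ be a deterministic map defined on $\R^d$.
\begin{enumerate}
\item[(i)] Suppose that $\cC(\lambda g)\ne\cC(g)$ for all $g\ne0$ and $\lambda>1$. If $h$ and $\tilde h$ are $L$-smooth and $\mu$-strongly convex, and $\cC(\nabla h(x))=\cC(\nabla\tilde h(x))$ for all $x$, then $h-\tilde h$ is constant.
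\item[(ii)] Suppose that some fixed norm of $g$ can be computed from $\cC(g)$. Then there is a deterministic feedback-free method whose outputs converge to $x^*$ under Assumption~\ref{as:sc}.
\item[(iii)] Suppose that $\cC$ is constant on a nonempty open set. Then there are two problems satisfying Assumption~\ref{as:sc}, with $n=2$ and $\kappa=3$, that have different minimizers and give the same reply to every query.
\end{enumerate}
\end{theorem}

Part (i) covers every positively homogeneous compressor that does not vanish on nonzero vectors. Part (ii) covers, for example, any quantizer that divides by $\|g\|_\infty$ and transmits this scale exactly. Part (iii) covers both rounding schemes and the hard threshold.

\section{Convergence without error feedback}

\subsection{General nonconvex case}

Where Top-$k$ shows the coordinate $\partial_jh$, nearby queries reveal row $j$ of the Hessian of $h$. By symmetry this is also column $j$. It tells us how \emph{all} coordinates of the gradient change when we move along $e_j$. Greedy coordinate descent moves only in such directions, and it ends where the gradient is small. Adding up the changes along the way recovers the gradient at the start.

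\begin{theorem}\label{th:nc}
Let Assumption~\ref{as:nc} hold and let $\cC$ be Top-$k$ with $k\ge1$. A deterministic feedback-free method finds $x$ with $\|\nabla f(x)\|\le\eps$ in
\[
O\left(d^2\left(1+\frac{L\delta^0}{\eps^2}\right)\left(1+\frac{dLD}{\eps^2}+\frac{d^{3/2}MD^2}{\eps^3}\right)\right)\quad\text{rounds.}
\]
\end{theorem}

Boundedness from below of the individual losses cannot be dropped. Top-$k$ never reveals the small coefficients of a linear loss.

\subsection{Strongly convex case}

Here we assume no regularity of the Hessians, and we decode function values first. For Top-$k$ we use the identity
\begin{equation}\label{eq:path}
h(z)-\min h=\int_0^\infty\|s_\lambda\|_1\,d\lambda,\qquad
s_\lambda=\arg\min_s\ \{h(z+s)+\lambda\|s\|_1\}.
\end{equation}
The key step (Lemma~\ref{lem:lasso}) is that $s_\lambda$ can be computed at a linear rate from the largest gradient coordinate alone.

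\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:sc} hold and let $0<\eps\le\delta^0$. Put
\[
K=\kappa+\frac{\zeta^2}{\mu\eps},\qquad \ell=\ln\frac{2\delta^0}{\eps}.
\]
A feedback-free method outputs $x$ with $\E[f(x)-f^*]\le\eps$ within the following number of rounds.
\begin{enumerate}
\item[(i)] $O\big(\kappa^3\omega^2d^2\,K\,\ell\log(\omega dK)\big)$, if $\cC$ is projective. This method is deterministic.
\item[(ii)] $O\big(\kappa^{8/3}d^{13/3}\,K^{2/3}\,\ell\log(dK)\big)$, if $\cC$ is Top-$k$ with $k\ge1$.
\item[(iii)] $\mathrm{poly}(d,K)\,\ell$, if $\|g\|$ can be computed from $\cC(g)$.
\end{enumerate}
\end{theorem}

In each case the decoded estimator satisfies \eqref{eq:abc} with $A=0$, $B=3$, $C=\mu\eps$, $b=1/4$ and $c=\mu\eps/4$. The constants that create the error floor are thus under the control of the server.

\subsection{Lower bounds}

Numerical integration along a long path is unavoidable. We build losses whose hidden gradient coordinates at the solution are a sum of contributions from many thin shells. A query reveals only one linear measurement of one contribution.

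\begin{theorem}\label{th:lower}
Let $\cC$ be Top-$k$ with $1\le k<d$ and put $(m,\nu)=(d-k,k)$, or let $\cC$ be sign compression and put $(m,\nu)=(d-1,d)$. Let $n\ge2$, $L\ge3\mu$, $\zeta>0$, $\delta^0\ge\zeta^2/\mu$ and $T\ge m$. For every feedback-free method with $T$ rounds there is a problem satisfying Assumption~\ref{as:sc} on which its output $\hat x$ obeys
\[
\E[f(\hat x)-f^*]\ \ge\ \frac{c_0\,\zeta^2}{\mu\,\nu\,n^2}\cdot
\begin{cases}
m/T & \text{if the method is deterministic,}\\[2pt]
(m/T)^{3/2}\big/\ln(3T/m) & \text{if it is randomized.}
\end{cases}
\]
Here $c_0>0$ is an absolute constant.
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} together give our main conclusion.

\begin{corollary}\label{cor}
Fix $n,d,k,L,\mu,\zeta,\delta^0$ as in Theorem~\ref{th:lower}. As $\eps\to0$, the optimal number of rounds for Top-$k$ without feedback is $\widetilde\Theta(\eps^{-2/3})$ for randomized methods and $\widetilde\Theta(\eps^{-1})$ for deterministic methods. The notation hides powers of $\log(1/\eps)$.
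\end{corollary}

\section{Limitations}

Our bounds match in $\eps$, but not in $d$, $\kappa$ or $n$. We do not claim that the rates in Theorems~\ref{th:nc} and~\ref{th:upper}(iii) are optimal. The model uses exact local gradients and exact real arithmetic, and the server sees each client's reply separately. The decoders show what the messages contain. They are not practical competitors to error feedback, and by Theorem~\ref{th:lower} no feedback-free Top-$k$ method matches its worst-case rate at high accuracy.

\appendix

\section{Notation and a descent lemma}

We write $h$ for the loss of one client and $h^*=\inf h$. We fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. A Top-$k$ reply gives the index and the value of a largest gradient coordinate. Appendices~\ref{ap:nc} and~\ref{ap:topk} use nothing else from it.

\begin{lemma}\label{lem:descent}
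Let $F$ be a function on a Hilbert space, let $x^+=x-g/\Lambda$, and let $\nabla F$ be $\Lambda$-Lipschitz on $[x,x^+]$. Then
\begin{equation}\label{eq:descent}
F(x^+)\le F(x)-\frac{\|\nabla F(x)\|^2}{2\Lambda}+\frac{\|g-\nabla F(x)\|^2}{2\Lambda}.
\end{equation}
Suppose also that $\|g-\nabla F(x)\|\le\xi/4$. If $\|g\|\le3\xi/4$, then $\|\nabla F(x)\|\le\xi$. Otherwise $F(x^+)\le F(x)-3\xi^2/(32\Lambda)$.
\end{lemma}

\noindent\textbf{Proof.} Smoothness gives $F(x^+)\le F(x)-\langle\nabla F(x),g\rangle/\Lambda+\|g\|^2/(2\Lambda)$, which is \eqref{eq:descent}. The first case is the triangle inequality. In the second case $\|\nabla F(x)\|>\xi/2$, and we apply \eqref{eq:descent}. \done

\section{Proof of Theorem~\ref{th:info}}

\textbf{(i)} Normalize so that $h^*=\tilde h^*=0$. For $\eta>0$ let
\[
\Phi=h-(1+\eta)\tilde h-\eta\tilde h^2 .
\]
The function $h$ grows at most quadratically and $\tilde h^2$ grows quartically. Hence $\Phi$ attains its maximum at some point $y$. There $\nabla h(y)=\lambda\nabla\tilde h(y)$ with $\lambda=1+\eta+2\eta\tilde h(y)>1$. The two gradients have the same image under $\cC$, so both are zero. By convexity $h(y)=\tilde h(y)=0$, and therefore $\Phi\le0$ everywhere. Letting $\eta\to0$ gives $h\le\tilde h$. The reverse inequality follows by symmetry.

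\textbf{(ii)} Let $H$ be the norm. Query a dense sequence $y_1,y_2,\dots$. After $T$ rounds choose, for each $i$, an $L$-smooth and $\mu$-strongly convex function $h_{i,T}$ with $h_{i,T}(y_1)=0$ and
\[
H(\nabla h_{i,T}(y_t))=H(\nabla f_i(y_t))\qquad\text{for all }t\le T.
\]
Output the minimizer $\hat x_T$ of $\frac1n\sum_ih_{i,T}$.

The gradients $\nabla h_{i,T}$ are $L$-Lipschitz and bounded at $y_1$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which the functions and their gradients converge locally uniformly. The limit $h_i$ is $L$-smooth and $\mu$-strongly convex. It satisfies $H(\nabla h_i)=H(\nabla f_i)$ on a dense set, hence everywhere. Part (i), applied to $H$, gives $\nabla h_i=\nabla f_i$. Thus $\nabla h_{i,T}(x^*)\to\nabla f_i(x^*)$, and
$\mu\|\hat x_T-x^*\|\le\|\frac1n\sum_i\nabla h_{i,T}(x^*)\|\to0$.

\textbf{(iii)} Let $\cC$ be constant on the open ball of radius $r$ around $a$. Put $\varphi(x)=\eta x_1\chi(4\|x\|/r)$, where $0<\eta<r/4$ is so small that $\|\nabla\varphi\|<r/4$ and $\|\nabla^2\varphi\|\le1/4$. Consider
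\[
f_1^\pm(x)=\tfrac12\|x\|^2+\langle a,x\rangle\pm2\varphi(x),\qquad f_2(x)=\tfrac12\|x\|^2-\langle a,x\rangle .
\]
All Hessians have spectrum in $[1/2,3/2]$. For $\|x\|>r/2$ the gradients of $f_1^+$ and $f_1^-$ agree. For $\|x\|\le r/2$ both lie in the ball on which $\cC$ is constant. So all replies agree, while the minimizers of the two averages are $\mp\eta e_1$. \done

\section{General nonconvex case: proof of Theorem~\ref{th:nc}}\label{ap:nc}

\begin{lemma}\label{lem:nc}
Let $h$ be $L$-smooth with an $M$-Lipschitz Hessian, and let $h(x)-h^*\le D$. For every $\xi>0$, one can compute $\hat g$ with $\|\hat g-\nabla h(x)\|\le3\sqrt d\,\xi$ from at most $(d^2+2)(1+2LD/\xi^2+4MD^2/\xi^3)$ Top-$k$ queries.
\end{lemma}

\noindent\textbf{Proof.} Fix $d^2+1$ points $p_l$ in the unit ball such that any $d+1$ of them are affinely independent. Distinct points on the curve $(t,t^2,\dots,t^d)/\sqrt d$, $t\in[0,1]$, will do. For all $y$, $j$ and $w>0$, symmetry of the Hessian gives
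\[
\big|\partial_jh(y+wp_l)-\partial_jh(y)-w\langle\nabla^2h(y)e_j,p_l\rangle\big|\le Mw^2/2 .
\]
Hence the affine function that interpolates $\partial_jh$ at any $d+1$ of the points $y+wp_l$ has a slope within $c_dMw$ of $\nabla^2h(y)e_j$. The constant $c_d$ depends only on the points $p_l$. Set
\[
\gamma=\min\Big\{\frac\xi L,\frac{\xi^2}{2MD}\Big\},\qquad w=\min\Big\{\frac{\xi}{2L},\frac{\gamma}{2c_d}\Big\}.
\]
Start with $y=x$ and $\hat g=0$, and repeat the following steps.
\begin{enumerate}
\item Query $y$. If $\|\nabla h(y)\|_\infty\le2\xi$, return $\hat g$.
\item Query all points $y+wp_l$. By the pigeonhole principle, some index $j$ is reported as largest at $d+1$ of them. Let $H$ be the slope of the interpolant of $\partial_jh$ at these points, and let $s$ be the sign of one of these values.
\item Replace $\hat g$ by $\hat g+\gamma sH$, and replace $y$ by $y^+=y-\gamma se_j$.
\end{enumerate}

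Since $Lw\le\xi/2$, the values used in step 2 have magnitude at least $3\xi/2$, and $s\,\partial_jh(y)\ge\xi$. Therefore $h(y^+)\le h(y)-\gamma\xi+L\gamma^2/2\le h(y)-\gamma\xi/2$. So there are at most $2D/(\gamma\xi)$ moves, which gives the query bound.

Each move satisfies
\[
\|\nabla h(y)-\nabla h(y^+)-\gamma sH\|\le M\gamma^2/2+\gamma c_dMw\le M\gamma^2 .
\]
The gradient at the last point has norm at most $2\sqrt d\,\xi$. Telescoping gives
$\|\hat g-\nabla h(x)\|\le2DM\gamma/\xi+2\sqrt d\,\xi\le3\sqrt d\,\xi$. \done

\noindent\textbf{Proof of Theorem~\ref{th:nc}.} Run Algorithm~\ref{alg} with this decoder and $\xi=\eps/(12\sqrt d)$. Stop when $\|g^t\|\le3\eps/4$. If $f(x^t)\le f(0)$, then $f_i(x^t)-\inf f_i\le D$ for every $i$, so $\|g^t-\nabla f(x^t)\|\le\eps/4$. By Lemma~\ref{lem:descent}, either the method stops with $\|\nabla f(x^t)\|\le\eps$, or $f$ decreases by at least $3\eps^2/(32L)$. By induction this applies at every iteration, so there are at most $1+32L\delta^0/(3\eps^2)$ iterations. Multiply by the cost in Lemma~\ref{lem:nc}. \done

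\section{Strongly convex case: proof of Theorem~\ref{th:upper}}\label{ap:sc}

In this section $h$ is $L$-smooth and $\mu$-strongly convex, and $\theta\in(0,1]$. A \emph{$\theta$-decoder} is a procedure that takes a point $x$, queries $\cC(\nabla h(\cdot))$, and returns $\hat g$ with
\[
\E\|\hat g-\nabla h(x)\|^2\le\theta^2\|\nabla h(x)\|^2 .
\]
In all three cases the reply at $x$ shows whether $\nabla h(x)=0$. If so, the decoder returns $0$. We assume below that $\nabla h(x)\neq0$.

\subsection{Two reductions}

\begin{lemma}\label{lem:outer}
With a $\theta$-decoder for $\theta^2=1/(4K)$, Algorithm~\ref{alg} satisfies $\E[f(x^t)-f^*]\le\eps$ at $t=\lceil2\kappa\ell\rceil$.
\end{lemma}

\noindent\textbf{Proof.} Smoothness and convexity of the $f_i$, followed by strong convexity of $f$, give
\[
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(f(x)-f^*)\le\kappa\|\nabla f(x)\|^2 .
\]
By Jensen's inequality, conditionally on $x^t$,
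\[
\E\|g^t-\nabla f(x^t)\|^2\le2\theta^2\big(\kappa\|\nabla f(x^t)\|^2+\zeta^2\big)\le\tfrac12\|\nabla f(x^t)\|^2+\tfrac12\mu\eps .
\]
This implies the Biased ABC constants stated after Theorem~\ref{th:upper}. With \eqref{eq:descent} it also gives
\[
\E[f(x^{t+1})-f^*]\le\Big(1-\frac1{2\kappa}\Big)\E[f(x^t)-f^*]+\frac{\eps}{4\kappa}.
\]
Hence $\E[f(x^t)-f^*]\le e^{-t/(2\kappa)}\delta^0+\eps/2$. \done

\begin{lemma}\label{lem:fd}
Let $0<\Gamma\le\|\nabla h(x)\|$, and put
\[
w=\frac{\theta\Gamma}{L\sqrt d},\qquad\sigma=\frac{\theta^2\Gamma^2}{4Ld},\qquad Z=\{x,x+we_1,\dots,x+we_d\}.
\]
If $h(z)-h^*$ is estimated with root mean square error at most $\sigma$ for each $z\in Z$, then forward differences give a $\theta$-decoder. Moreover, $\|\nabla h(z)-\nabla h(x)\|\le\Gamma$ on $Z$.
\end{lemma}

\noindent\textbf{Proof.} Each coordinate has root mean square error at most $Lw/2+2\sigma/w=\theta\Gamma/\sqrt d$. The last claim holds because $Lw\le\Gamma$. \done

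\subsection{Projective compressors: proof of part (i)}

Let $\Gamma=\|\cC(\nabla h(x))\|$, so that $\Gamma\le\|\nabla h(x)\|\le\sqrt\omega\,\Gamma$. For $z\in Z$ we have $\|\nabla h(z)\|\le2\sqrt\omega\,\Gamma$. Hence $G:=h(z)-h^*\le2\omega\Gamma^2/\mu$.

Put $\eta=\theta^2/(8\kappa\omega d)$ and $y_0=z$, and define
\[
y_{t+1}=y_t-\frac\eta L\cC(\nabla h(y_t)),\qquad a_t=\frac\eta L\|\cC(\nabla h(y_t))\|^2 .
\]
The server knows $a_t$. Since $\cC$ is projective, $a_t=\langle\nabla h(y_t),y_t-y_{t+1}\rangle$. Convexity and smoothness then give
\[
a_t\ \ge\ h(y_t)-h(y_{t+1})\ \ge\ (1-\eta/2)a_t\ \ge\ \frac{\eta}{\kappa\omega}\big(h(y_t)-h^*\big).
\]
After $N=\lceil\frac{\kappa\omega}\eta\ln\frac1\eta\rceil$ steps we have $h(y_N)-h^*\le\eta G$. Summing the first two inequalities gives $(1-\eta)G\le\sum_{t<N}a_t\le(1+\eta)G$. So the sum estimates $G$ with error at most $\eta G\le\sigma$.

By Lemma~\ref{lem:fd} we have a deterministic $\theta$-decoder with $1+(d+1)N$ queries. Lemma~\ref{lem:outer} gives the stated bound. \done

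\subsection{Top-$k$: key lemma and proof of part (ii)}\label{ap:topk}

\begin{lemma}\label{lem:lasso}
Let $\lambda\ge0$, $P(s)=h(z+s)+\lambda\|s\|_1$ and $P^*=\min P$. Given $U>0$ and a point $s$ with $P(s)-P^*\le2U$, one can find $s'$ with $P(s')-P^*\le U$ using $\lceil16\kappa d^2\rceil$ Top-$k$ queries.
\end{lemma}

\noindent\textbf{Proof.} Define $\gamma>0$ by $U=8\kappa Ld^2\gamma^2$. Write $g=\nabla h(z+s)$, and let $g_j$ be the reported largest coordinate. Use the following update.
\begin{itemize}
\item If $|g_j|\ge\lambda+L\gamma$, set $s^+=s-\gamma\sign(g_j)e_j$.
\item Otherwise shrink every coordinate: $s^+_l=s_l-m_l\sign(s_l)$, where $m_l=\min\{\gamma,|s_l|\}$.
\end{itemize}
We claim that
\begin{equation}\label{eq:step}
P(s^+)-P^*\le\max\{P(s)-P^*-L\gamma^2/2,\ U\}.
\end{equation}
The lemma follows by iterating, since $U/(L\gamma^2/2)=16\kappa d^2$.

In the first case $P(s^+)-P(s)\le-\gamma|g_j|+L\gamma^2/2+\lambda\gamma\le-L\gamma^2/2$.

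In the second case let $\bar g$ be the projection of $g$ onto $[-\lambda,\lambda]^d$, so that $\|g-\bar g\|_\infty\le L\gamma$. Put
\[
a_l=\lambda+\sign(s_l)\bar g_l\ge0,\qquad Q=\sum_lm_la_l\ge0 .
\]
These quantities are used only in the analysis. By smoothness,
\begin{equation}\label{eq:shrink}
P(s^+)-P(s)\le-\sum_lm_l\big(\lambda+\sign(s_l)g_l\big)+\tfrac12Ld\gamma^2\le-Q+\tfrac32Ld\gamma^2 .
\end{equation}
If $Q\ge2Ld\gamma^2$, this proves \eqref{eq:step}.

Suppose that $Q<2Ld\gamma^2$. We show that $s$ is then nearly optimal. Define $p_l=\lambda\sign(s_l)$ if $|s_l|\ge\gamma$, and $p_l=-\bar g_l$ otherwise. Since $\|p\|_\infty\le\lambda$, we have $P(y)\ge h(z+y)+\langle p,y\rangle$ for all $y$. The right side is $\mu$-strongly convex and has gradient $g+p$ at $s$. Therefore
\[
P(s)-P^*\le\lambda\|s\|_1-\langle p,s\rangle+\frac{\|g+p\|^2}{2\mu}.
\]
Here $\lambda\|s\|_1-\langle p,s\rangle=\sum_{|s_l|<\gamma}m_la_l\le Q$. Also,
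\[
\|g+p\|\le\|g-\bar g\|+\sum_{|s_l|\ge\gamma}a_l\le\sqrt d\,L\gamma+Q/\gamma\le3Ld\gamma .
\]
Combining these bounds with \eqref{eq:shrink} gives $P(s^+)-P^*\le\frac72Ld\gamma^2+\frac92\kappa Ld^2\gamma^2\le U$. \done

\noindent\textbf{Proof of part (ii).} Let $\Gamma=\|\nabla h(x)\|_\infty$ and $z\in Z$, so that $\|\nabla h(z)\|_\infty\le2\Gamma$. Let $E(\lambda)$ be the optimal value of the minimization in \eqref{eq:path}, and put $r(\lambda)=\|s_\lambda\|_1$. Strong convexity gives, for all $\lambda,\lambda'\ge0$,
\[
E(\lambda')+\frac\mu2\|s_\lambda-s_{\lambda'}\|^2\le E(\lambda)+(\lambda'-\lambda)r(\lambda).
\]
Adding the same inequality with $\lambda$ and $\lambda'$ exchanged gives
\[
\mu\|s_\lambda-s_{\lambda'}\|^2\le(\lambda'-\lambda)\big(r(\lambda)-r(\lambda')\big).
\]
Since $|r(\lambda)-r(\lambda')|\le\sqrt d\,\|s_\lambda-s_{\lambda'}\|$, the function $r$ is $(d/\mu)$-Lipschitz. The same two inequalities place each difference quotient of $E$ between $r(\lambda)$ and $r(\lambda')$, so $E'=r$. We have $E(0)=h^*$. For $\lambda\ge2\Gamma$ we have $s_\lambda=0$ and $E(\lambda)=h(z)$. This proves \eqref{eq:path}, with the integrand supported on $[0,2\Gamma]$.

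Put $W=32\kappa d^2/\theta^2$ and $N=\lceil W^{2/3}\rceil$. Split $[0,2\Gamma]$ into $N$ equal cells and draw $\lambda_j$ uniformly from cell $j$, independently. The sum $\frac{2\Gamma}N\sum_jr(\lambda_j)$ has mean $h(z)-h^*$. Its terms are independent, and each differs from its mean by at most $\frac d\mu(2\Gamma/N)^2$. So its standard deviation is at most
\[
\frac{4d\Gamma^2}{\mu N^{3/2}}\le\frac{4d\Gamma^2}{\mu W}=\frac\sigma2 .
\]

To evaluate $r(\lambda_j)$, start at $s=0$, where $P(0)-P^*\le h(z)-h^*\le2d\Gamma^2/\mu$. Apply Lemma~\ref{lem:lasso} $\lceil2\log_2W\rceil$ times. The resulting point has $P(s)-P^*\le2d\Gamma^2/(\mu W^2)$, so
\[
\big|\|s\|_1-r(\lambda_j)\big|\le\sqrt{2d(P(s)-P^*)/\mu}\le\frac{2d\Gamma}{\mu W}.
\]
These errors change the sum by at most $4d\Gamma^2/(\mu W)=\sigma/2$.

By Lemma~\ref{lem:fd} we have a $\theta$-decoder with $O(\kappa d^3W^{2/3}\log W)$ queries. In Lemma~\ref{lem:outer} we have $W=128\kappa d^2K$, which gives the stated bound. \done

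\subsection{Gradient norms: proof of part (iii)}

By Lemma~\ref{lem:outer}, it suffices to build a $\theta$-decoder with $\mathrm{poly}(d,\kappa,1/\theta)$ queries to $V=\frac12\|\nabla h\|^2$. Translate and rescale so that $x=0$, $L=1$, $\mu=1/\kappa$ and $\|\nabla h(0)\|=1$. Then $\|\nabla h(y)\|\le1+\|y\|$. Put $w=\theta/(24\kappa)$ and $\xi=\theta/(8\sqrt\kappa)$. Choose $\tau\ge1$ of order $\kappa\log(2\kappa/\theta)$ such that $(2\tau+2)e^{-\tau/\kappa}\le\theta/8$.

\textbf{Smoothing.} Let $h_w$ and $V_w$ be the averages of $h$ and $V$ over balls of radius $w$. The Hessian of $h$ exists almost everywhere and has spectrum in $[1/\kappa,1]$. Hence $h_w$ is $C^2$ with the same spectral bounds. Almost everywhere, $\nabla V=\nabla^2h\,\nabla h$. On the ball of radius $w$ around $y$, the gradient $\nabla h$ is within $2w$ of $\nabla h_w(y)$. Averaging gives
\begin{equation}\label{eq:cov}
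\|\nabla V_w(y)-\nabla^2h_w(y)\nabla h_w(y)\|\le2w .
\end{equation}
By the divergence theorem, for $S$ uniform on the unit sphere,
\begin{equation}\label{eq:sphere}
\nabla V_w(y)=\frac dw\,\E[V(y+wS)S].
\end{equation}
In particular, $\nabla V_w$ is $d(\rho+2)/w$-Lipschitz on $\{\|y\|\le\rho\}$.

\textbf{An action functional.} For $v\in L^2([0,\tau];\R^d)$ define
\[
y_v(t)=\int_0^tv(s)\,ds,\quad
\mathcal A(v)=\tfrac12\|v\|_{L^2}^2+\int_0^\tau V_w(y_v(t))\,dt,\quad
p_v(t)=\int_t^\tau\nabla V_w(y_v(s))\,ds .
\]
Then $\mathcal A\ge0$, $\mathcal A(0)\le2\tau$ and $\nabla\mathcal A(v)=v+p_v$. If $\mathcal A(v)\le2\tau$, then $\|v\|_{L^2}\le2\sqrt\tau$ and $\|y_v(t)\|\le2\tau$. We claim that
\begin{equation}\label{eq:claim}
\mathcal A(v)\le2\tau\ \text{ and }\ \|\nabla\mathcal A(v)\|_{L^2}\le\xi
\quad\Longrightarrow\quad\|p_v(0)-\nabla h(0)\|\le3\theta/8 .
\end{equation}

To see this, let $e=v+p_v$, $H(t)=\nabla^2h_w(y_v(t))$ and $r(t)=\nabla h_w(y_v(t))-p_v(t)$. By \eqref{eq:cov}, for almost every $t$,
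\[
\dot r=Hv+\nabla V_w(y_v)=Hr+He+\beta,\qquad\text{where }\|\beta(t)\|\le2w .
\]
Since $H(t)\succeq I/\kappa$, the solution operator of $\dot r=Hr$ from time $t$ back to time $0$ has norm at most $\exp(-t/\kappa)$. Also $\|r(\tau)\|=\|\nabla h_w(y_v(\tau))\|\le2\tau+2$. Variation of constants and the Cauchy--Schwarz inequality give
\[
\|r(0)\|\le(2\tau+2)\exp(-\tau/\kappa)+\sqrt\kappa\,\xi+2\kappa w .
\]
Adding $\|\nabla h_w(0)-\nabla h(0)\|\le w$ proves \eqref{eq:claim}.

\textbf{Finding such a path.} Let $s$ be uniform on $[0,\tau]$. By \eqref{eq:sphere}, one query produces the function
\[
t\mapsto\frac{\tau d}{w}\,V(y_v(s)+wS)\,S\,\mathbf 1\{t\le s\}.
\]
It is an unbiased estimator of $p_v$, and its value at $0$ is an unbiased estimator of $p_v(0)$. On the ball $\|v\|_{L^2}\le3\sqrt\tau$ we have $\|y_v(t)\|\le3\tau$. So on this ball a known number $\Lambda=\mathrm{poly}(d,\tau,1/w)$ bounds the Lipschitz constant of $\nabla\mathcal A$ and the norms of the one-query estimators of $\nabla\mathcal A(v)$ and $p_v(0)$.

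Run gradient descent on $\mathcal A$ from $v=0$ with stepsize $1/\Lambda$, using averages of independent estimators. The iterates are step functions. Stop when the estimated gradient has norm at most $3\xi/4$, and then estimate $p_v(0)$. Return $0$ if an iterate leaves the ball, or if the method has not stopped after $J=\lceil22\tau\Lambda/\xi^2\rceil+1$ gradient estimates.

By Chebyshev's inequality and a union bound, $O(J\Lambda^2/(\xi\theta)^2)$ queries per estimate make all estimates $\xi/4$-accurate with probability at least $1-\theta^2/8$. Assume this event. A step has length at most $1\le\sqrt\tau$, so a step from a point with $\mathcal A(v)\le2\tau$ stays in the ball. By Lemma~\ref{lem:descent} it decreases $\mathcal A$ by at least $3\xi^2/(32\Lambda)$. Hence the method stops within $J$ estimates, at a point to which \eqref{eq:claim} applies. Its estimate of $p_v(0)$ is then within $\theta/2$ of $\nabla h(0)$.

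Finally, project the output onto the unit ball. This does not increase the error, and it bounds the error by $2$ in all cases. The mean square error is at most $\theta^2/4+4\cdot\theta^2/8\le\theta^2$. \done

\section{Lower bounds: proof of Theorem~\ref{th:lower}}

We first treat $\mu=1/2$ and $L=3/2$, and rescale at the end.

\textbf{A region where the compressor is a fixed projection.} For Top-$k$, let $\mathcal V=\operatorname{span}(e_1,\dots,e_k)$ and $a=4(e_1+\dots+e_k)$. For sign compression, let $a=(2,\dots,2)$ and $\mathcal V=\operatorname{span}(a)$. In both cases $\dim\mathcal V^\perp=m$, $4\le\|a\|^2\le16\nu$, and
\begin{equation}\label{eq:blind}
\cC(tg)=tP_{\mathcal V}g\qquad\text{whenever }t>0\text{ and }\|g-a\|<2,
\end{equation}
where $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Write $x=v+u$ with $v\in\mathcal V$ and $u\in\mathcal V^\perp$.

\textbf{The instances.} Let $N=\lceil2T/m\rceil\le3T/m$. For $0<w\le1/2$ and $b_1,\dots,b_N\in\mathcal V^\perp$, define
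\[
\chi_j(v)=\chi(2N\|v\|-N-j+2),\quad q(u)=u\,\chi(\|u\|/w),\quad
\varphi(x)=\sum_{j=1}^N\chi_j(v)\langle b_j,q(u)\rangle .
\]
The losses are
\[
f_1=\tfrac12\|x\|^2+\langle a,x\rangle+2\varphi,\qquad
f_2=\tfrac12\|x\|^2-\langle a,x\rangle,\qquad
f_i=\tfrac12\|x\|^2\quad(i\ge3).
\]

The gradient of $\chi_j$ vanishes outside the shell $\frac{N+j-1}{2N}<\|v\|<\frac{N+j}{2N}$. These shells are disjoint and lie in $\{1/2<\|v\|<1\}$. The first two derivatives of $\chi_j$ are $O(N)$ and $O(N^2)$. The map $q$ and its first two derivatives are $O(w)$, $O(1)$ and $O(1/w)$. The vector $\sum_j\chi_j(v)b_j$ is a convex combination of two consecutive tail sums of the $b_j$. Put
\[
\beta_1=\max_j\|b_j\|,\qquad\beta_2=\max_l\Big\|\sum_{j\ge l}b_j\Big\| .
\]
The product rule now gives, with an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:hess}
\|\nabla^2\varphi\|\le C_0\big(\beta_1N^2w+\beta_1N+\beta_2/w\big).
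\end{equation}

Call an instance \emph{valid} if the right side of \eqref{eq:hess} is at most $1/4$. For a valid instance, all Hessians $\nabla^2f_i$ have spectrum in $[1/2,3/2]$. The vector $b=\sum_jb_j$ has norm less than $w$. On $\{\|v\|\le1/2,\ \|u\|\le w\}$ we have $f=\frac12\|x\|^2+\frac2n\langle b,u\rangle$. Hence $x^*=-2b/n$, $f(0)-f^*\le1$, and
\begin{equation}\label{eq:err}
f(\hat x)-f^*\ge\tfrac14\|\hat x-x^*\|^2=\frac1{n^2}\Big\|b+\frac n2\hat x\Big\|^2 .
\end{equation}
Also $\|\nabla f_i(x^*)\|\le\|a\|+3/2\le2\|a\|$ for every $i$.

\textbf{What a query reveals.} Only the replies of client $1$ depend on the $b_j$. Outside $\mathcal K=\{\|v\|\le1,\ \|u\|\le2w\}$ we have $\nabla\varphi=0$, so the reply is known in advance. Each point of $\mathcal K$ is within distance $2w\le1$ of a zero of $\nabla\varphi$. For a valid instance, this gives $\|\nabla\varphi\|\le1/4$ and $\|\nabla f_1-a\|\le\sqrt2+1/2<2$ on $\mathcal K$. By \eqref{eq:blind}, the reply there equals
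\begin{equation}\label{eq:reply}
a+v+2\sum_j\langle b_j,q(u)\rangle\nabla\chi_j(v).
\end{equation}
At most one $\nabla\chi_j(v)$ is nonzero, and the query determines which. So each round reveals at most one linear functional of one vector $b_j$.

After $T$ rounds, let $P_j$ be the orthogonal projection onto the subspace of $\mathcal V^\perp$ annihilated by all functionals applied to $b_j$. Then
\begin{equation}\label{eq:trace}
\sum_j\tr P_j\ge mN-T\ge mN/2 .
\end{equation}

\textbf{Deterministic methods.} Put $w=\frac12N^{-1/2}$ and $\sigma=c_1N^{-3/2}$, where $c_1=1/(16C_0)$. Run the method with all $b_j=0$, and let $P_j$ be the resulting projections. By \eqref{eq:trace}, there is a unit vector $e\in\mathcal V^\perp$ with $\|\sum_jP_je\|\ge N/2$.

Consider the two instances $(b_j)=(\sigma P_je)$ and $(b_j)=(-\sigma P_je)$. They have $\beta_1\le\sigma$ and $\beta_2\le\sigma N$, so both are valid. Every measured functional vanishes on them. Hence the method sees the same replies as before and returns the same point on both. Their sums $b$ are opposite and have norm at least $\sigma N/2$. By \eqref{eq:err}, the error on one of them is at least $c_1^2/(4n^2N)$.

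\textbf{Randomized methods.} Put $w=\frac12N^{-3/4}$ and $\sigma=c_2N^{-5/4}/\sqrt{1+\ln N}$, where $c_2>0$ is a small absolute constant. Draw the $b_j$ independently from the centered Gaussian law on $\mathcal V^\perp$ with covariance $\sigma^2I/m$.

Gaussian concentration with a union bound controls $\beta_1$, and Kolmogorov's maximal inequality controls $\beta_2$. With probability at least $0.99$ they give
\[
\beta_1\le C_1\sigma\sqrt{1+\ln N},\qquad\beta_2\le C_1\sigma\sqrt N,
\]
where $C_1$ is absolute. On this event each of the three terms in parentheses in \eqref{eq:hess} is at most $2C_1c_2$. So the instance is valid if $c_2\le1/(24C_0C_1)$.

For the analysis, answer queries in $\mathcal K$ by \eqref{eq:reply} for every draw, valid or not. Condition on the server's seed and on the values of all measured functionals. Each functional is determined by the seed and the earlier values. By induction over the rounds, the $b_j$ remain independent and Gaussian, with covariances $\sigma^2P_j/m$. The output $\hat x$ is now fixed. Thus $Y=b+\frac n2\hat x$ is Gaussian, and \eqref{eq:trace} gives $\E\|Y\|^2\ge\sigma^2N/2$.

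Each coordinate satisfies $\E Y_l^4\le3(\E Y_l^2)^2$. Minkowski's inequality then gives $\E\|Y\|^4\le3(\E\|Y\|^2)^2$. By the Paley--Zygmund inequality, $\|Y\|^2\ge\sigma^2N/4$ with probability at least $1/12$.

Therefore, with probability at least $1/12-1/100>1/14$, the instance is valid and the error \eqref{eq:err} is at least $\sigma^2N/(4n^2)$. It follows that some fixed valid instance has expected error at least
\[
\frac{\sigma^2N}{56n^2}=\frac{c_2^2}{56\,n^2N^{3/2}(1+\ln N)} .
\]

\textbf{Rescaling.} Replace $f_i(x)$ by $2\mu t^2f_i(x/t)$ with $t=\zeta/(4\mu\|a\|)$. The Hessians now have spectrum in $[\mu,3\mu]$, and the local gradients at the minimizer have norm at most $\zeta$. By \eqref{eq:blind}, the description of the replies is unchanged up to scale. Function values are multiplied by $\zeta^2/(8\mu\|a\|^2)$, which lies between $\zeta^2/(128\mu\nu)$ and $\zeta^2/\mu$. So the initial gap is at most $\delta^0$. Substituting $N\le3T/m$ gives both bounds. \done

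\end{document}
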